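# About Half the Dimension Suffices: Sign Equivariance and the Weisfeiler–Leman Test on Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of distance-based point cloud networks is measured by the Weisfeiler–Leman (WL) hierarchy. The $(d-1)$-WL test distinguishes all non-isometric point clouds in $\mathbb R^d$. This order is optimal for $d=2,3$, and its optimality in higher dimensions has been open. We show that it is not optimal for any $d\ge6$, and that order $d/2+O(\sqrt d)$ suffices for all point clouds, with no genericity assumption. Our proofs extract equivariant operators from the invariant colors of the test and decompose space into their eigenspaces, so that fixing one point determines several directions. When the covariance eigenvalues are distinct, only sign ambiguities remain. In that case order $\lceil d/3\rceil+1$ suffices, and order $d/27$ can be necessary.

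## 1 Introduction

Many models for molecules and particle systems see a point cloud only through its pairwise distances. Those that pass messages between $\ell$-tuples of points are modeled by the $\ell$-WL test. The test is *complete* in $\mathbb R^d$ if it distinguishes every two non-isometric finite subsets. It stores $n^\ell$ colors for $n$ points, so the smallest complete order, which we call $w(d)$, governs the cost of maximal expressive power.

Delle Rose et al. (2023) proved that $w(d)\le d-1$. This is tight for $d=2$, and also for $d=3$ by examples of Pozdnyakov and Ceriotti (2022). Tightness for larger $d$ was left open. To our knowledge the bound has not been improved in any dimension, and it is still the one quoted in recent work (García et al., 2026).

We approach this question through two ideas of Lim et al. (2023). Principal components reduce orthogonal symmetry to sign symmetry, and equivariant features, formed by multiplying linear features by invariant ones, retain the signs that invariant features lose. Existing completeness proofs gain one direction for each point they fix. However, the components of that point along the principal axes are all equivariant features of it, and each is a known direction.

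Our first contribution is to carry out this reasoning inside the WL test, which gives four operations that lower the dimension of a cloud. Our second contribution is to handle clouds on which every available covariance is a multiple of the identity. We show that such clouds can obstruct the argument only $O(\sqrt d)$ times. Table 1 summarizes the results.

| Clouds in $\mathbb R^d$ | Sufficient order, previously | Sufficient order, this work |
|---|---|---|
| All | $d-1$ | $d/2+O(\sqrt d)$ |
| All, $d\ge6$ | $d-1$ | $d-2$ |
| Non-scalar covariance, $d\ge4$ | $d-1$ | $d-2$ |
| Distinct covariance eigenvalues | $d-1$ | $\lceil d/3\rceil+1$ |

*Table 1: Orders of the WL test that determine a cloud up to isometry.*

### 1.1 Background

A **cloud** $X$ is a finite family of colored vectors $x_1,\dots,x_n$. Repeated and zero vectors are allowed. We take the ambient space $E$ to be their span and call $\dim E$ the *rank*. We also write $X$ for the matrix with rows $x_i^\top$, and $G=XX^\top$ for the Gram matrix. Two clouds are *congruent* if a linear isometry carries one colored multiset onto the other.

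**The WL test** is the standard ("folklore") $\ell$-dimensional test, run until its coloring is stable. We write $X\equiv_\ell Y$ if it does not distinguish $X$ and $Y$. Equivalently, Duplicator wins the following game with $\ell+1$ pairs of pebbles (Cai et al., 1992; Hella, 1996). In each turn Spoiler lifts a pair, Duplicator chooses a bijection $f$ between the index sets, and Spoiler places the pair on some $i$ and $f(i)$. Duplicator must forever preserve equalities, colors and inner products among the pebbled points.

Let $\chi(i,j)$ be the stable 2-WL color of a pair. We use three standard facts (Cai et al., 1992; Chen and Ponomarenko, 2019).

- **(W1)** In a position that Duplicator wins, corresponding points have equal stable 1-WL colors. If $\ell\ge2$, corresponding pairs have equal $\chi$.
- **(W2)** The matrices whose $(i,j)$ entry is a function of $\chi(i,j)$ form an algebra $\mathcal W(X)$. It is closed under transposition and contains $I$ and $G$. If $X\equiv_2Y$, matching the colors gives a trace-preserving isomorphism $\mathcal W(X)\to\mathcal W(Y)$. In particular, the ranks agree.
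- **(W3)** Call the classes of $i\mapsto\chi(i,i)$ *fibers*. The color $\chi(i,j)$ determines the fibers of $i$ and $j$, and the fiber of $i$ determines the multiset $\{\!\{\chi(i,j)\}\!\}_j$.

By (W3), fibers are *homogeneous*: their vectors have the same norm, the same multiplicity, and the same multiset of inner products with any given fiber. We often identify a fiber $F$ with its set of distinct vectors, and $|F|$ counts these.

**Identification.** A cloud $X$ is *$\ell$-identified* if every $Y\equiv_\ell X$ of the same rank is congruent to $X$. For a point set with its centroid at the origin,
$$\|x_i\|^2=\frac1n\sum_j\|x_i-x_j\|^2-\frac1{2n^2}\sum_{j,k}\|x_j-x_k\|^2 .$$
So the test on distances and the test on inner products have the same power (Delle Rose et al., 2023). For $\ell\ge2$, it follows that $w(d)\le\ell$ whenever all clouds of rank at most $d$ are $\ell$-identified.

## 2 Equivariant Features of the WL Test

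### 2.1 Equivariant Operators

Weighting the tensors $x_ix_j^\top$ by invariant coefficients gives the space of operators
$$\mathcal A(X)=\Big\{\sum_{i,j}f(\chi(i,j))\,x_ix_j^\top\Big\}=\{X^\top MX: M\in\mathcal W(X)\}.$$
It contains the covariance $\sum_{i\in F}x_ix_i^\top$ of each fiber $F$. We call $X$ *irreducible* if $\mathcal A(X)=\mathbb RI$. A set of vectors is *isotropic* if its covariance is a positive multiple of $I$. All projectors below are orthogonal.

**Lemma 1.** *The space $\mathcal A(X)$ is an algebra, is closed under transposition, and contains $I$. For $A\in\mathcal A(X)$, the number $\langle x_i,Ax_j\rangle$ is a function of $\chi(i,j)$. If $X\equiv_2Y$, there is an isomorphism $\mathcal A(X)\to\mathcal A(Y)$ that preserves transposes, traces, fiber covariances and these functions. In an irreducible cloud of rank at least 2, every nonzero fiber is isotropic and sums to zero.*

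In particular, $\mathcal A(X)$ contains the spectral projectors of its symmetric elements. For a projector $P\in\mathcal A(X)$, the image $PF$ of a fiber is again homogeneous.

### 2.2 Four Ways to Lower the Rank

Let $s_c$ be the sum of the vectors of color $c$, and let $D$ be the span of all the $s_c$. The *residual* of a cloud is obtained by appending the numbers $(\langle x_j,s_c\rangle)_c$ to the color of each point $j$ and then projecting all vectors onto $D^\perp$. We use the following operations.

- **Pin** a nonzero point $x=x_i$: recolor each $j$ by $\chi(i,j)$ and take the residual. The result is denoted $X/x$.
- **Center:** recolor by fibers and take the residual. Repeat until every fiber sums to zero.
- **Split** along a projector $P\in\mathcal A(X)$, $P\ne0,I$, when every vector lies in its image or its kernel. This gives the two clouds $(Px_j)_j$ and $((I-P)x_j)_j$, colored by the fibers of $X$.
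- **Fold** along a unit vector $e$ with $ee^\top\in\mathcal A(X)$, when every fiber is invariant under the sign flip $I-2ee^\top$: recolor by fibers and project onto $e^\perp$.

**Proposition 1.** *Let $\ell\ge2$. The cloud $X$ is $\ell$-identified if some $X/x$ is $(\ell-1)$-identified. It is also $\ell$-identified if its centering, a fold, or both parts of a split are $\ell$-identified.*

*Pinning $x$ removes a subspace that contains $\mathcal A(X)x$. The subspace removed by pinning or centering is $\mathcal A(X)$-invariant, and the restriction of $\mathcal A(X)$ to its complement lies in the algebra of the new cloud.*

Thus only pinning costs a level of the hierarchy. Folding replaces a coordinate by its absolute value, which loses nothing when the sign flip is a symmetry. Lemma 1 and Proposition 1 are proved in Appendix A.

### 2.3 Distinct Eigenvalues and Sign Symmetries

If the covariance eigenvalues are distinct, then $\mathcal A(X)$ contains the projector onto each principal axis. Pinning a point then fixes the sign of every axis on which that point is nonzero.

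**Proposition 2.** *A cloud in $\mathbb R^d$ with distinct covariance eigenvalues is $(\lceil d/3\rceil+1)$-identified.*

Signs alone already force the order to grow linearly.

**Proposition 3.** *Let $H$ be a connected simple cubic graph with $d$ edges and treewidth $t$. There are non-isometric point sets in $\mathbb R^d$, with distinct covariance eigenvalues, that $(t-1)$-WL does not distinguish. Hence $w(6)\ge3$, and $w(d)\ge d/27$ for all large $d$.*

See Appendix B for both proofs.

## 3 Completeness for All Point Clouds

### 3.1 Large Dimensions

**Theorem 1.** *There is an absolute constant $C$ such that every cloud of rank at most $d$ is $\ell$-identified for all $\ell\ge d/2+C\sqrt d$. Hence $w(d)\le d/2+O(\sqrt d)$.*

A reducible cloud either splits for free or has a point whose pinning removes two dimensions. In an irreducible cloud, a pin may remove only one. We must therefore bound the number of times that the reductions return to an irreducible cloud without making up this loss.

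Such a return is very constrained. Just before it, space consists of one irreducible piece and at most one further axis, known up to sign. We use this structure to follow a fiber that first becomes a spherical code with large angles, and then halves in size at each further loss. The proof is in Appendix C.

### 3.2 Small Dimensions

The error term hides the improvement for small $d$, so we treat this range separately.

**Theorem 2.** *For every $d\ge6$ we have $w(d)\le d-2$. For $d=4,5$, every cloud in $\mathbb R^d$ whose covariance is not a multiple of the identity is $(d-2)$-identified.*

A counterexample of rank 6 would remain irreducible after pinning any two independent points. Appendix D shows that the nearest neighbors of a point cannot be that regular.

## 4 Related Work

**Complete tests for point clouds.** Delle Rose et al. (2023) and Hordan et al. (2024) prove completeness results for higher-order tests. Our base case, Lemma 2, is the reflection argument of the former, adapted to colors. Dym et al. (2026) obtain a complete architecture in $\mathbb R^3$. Their hardest case consists of balanced configurations (Leech, 1957; Cohn et al., 2010), which also arise in our Appendix D.

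**WL dimension of graphs.** For $n$-vertex graphs, the required order is at most about $n/2$ (Pikhurko et al., 2006). This was improved to $n/4+o(n)$ (Kiefer and Neuen, 2024) and $0.15n+o(n)$ (Schneider and Schweitzer, 2025). We borrow from this literature the idea of charging each pebble to a gain of at least two. These bounds do not apply to $w(d)$, because the number of points is unbounded in terms of $d$. The lower bounds in the last two works do transfer, and give roughly $d/100$. Proposition 3 reads the gadgets of Cai et al. (1992) as sign vectors, which uses fewer dimensions.

**Equivariant features and spherical codes.** The reduction from rotations to signs appears in Puny et al. (2022) and Lim et al. (2023). Equivariant vectors with invariant coefficients also appear in Villar et al. (2021). Our packing estimate is in the style of Rankin (1955). The use of derived codes and moment inequalities follows Delsarte et al. (1977) and Cameron et al. (1978).

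## 5 Conclusion

The invariant colors of the WL test determine an algebra of equivariant operators. Using this algebra, we showed that order $d-1$ is not optimal for any $d\ge6$, and that $d/27\le w(d)\le d/2+O(\sqrt d)$ for large $d$.

**Limitations and Future Work.** We do not decide whether $w(4)=3$ or $w(5)=4$, although Theorem 2 confines any witness to isotropic clouds. We do not determine the best linear coefficient. Finally, order $d-1$ needs only three iterations, whereas we run the test until it is stable. We have not shown that a number of iterations independent of $n$ suffices at the lower orders.

## A Equivariant Operators and Reductions

### A.1 Proof of Lemma 1

Closure under products follows from $(X^\top MX)(X^\top M'X)=X^\top(MGM')X$. The operator $X^\top X$ is invertible on $E$, so $I$ is a polynomial in it without constant term.

For $A=X^\top MX$ we have $XAX^\top=GMG\in\mathcal W(X)$ and $\operatorname{tr}A=\operatorname{tr}(MG)$. Also, $A=0$ if and only if $GMG=0$. Hence the isomorphism in (W2) induces the required one.

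If $X$ is irreducible, then each fiber covariance is scalar. For a fiber sum $s$, the operator $ss^\top\in\mathcal A(X)$ is scalar too, so $s=0$ in rank at least 2. ∎

### A.2 Proof of Proposition 1

Let $Y\equiv_\ell X$ have the same rank as $X$.

**Residuals.** We first show, for every $\ell\ge1$, that $X$ is $\ell$-identified if its residual is. The numbers $\langle x_j,s_c\rangle$ are determined by the 1-WL color of $j$. Summing over color classes shows that the vectors $s_c$ have the same Gram matrix in $X$ and $Y$. So we may identify the two spaces $D$ isometrically, and the appended color then specifies the $D$-component of each point.

Residual inner products are therefore the original ones minus a fixed function of the appended colors. By (W1) the two residuals are $\equiv_\ell$, and their ranks agree. A congruence between them, extended by the identity on $D$, carries $X$ to $Y$.

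**Centering and pinning.** Recoloring by fibers preserves $\equiv_\ell$ by (W1). Centering terminates because each repetition lowers the rank.

For pinning, let Duplicator answer a pebble on $i$ with $i'$, and leave this pair in place. By (W1), she wins with the remaining $\ell$ pairs on the clouds recolored by $\chi(i,\cdot)$ and $\chi(i',\cdot)$. These clouds are thus $\equiv_{\ell-1}$, and the claim about residuals applies.

**Splitting.** By Lemma 1, $Y$ splits along the corresponding projector, with corresponding fibers on corresponding sides. By (W1), corresponding parts are $\equiv_\ell$. The direct sum of the two congruences carries $X$ to $Y$.

**Folding.** Put $R=I-2ee^\top$. Whether $x_j=Rx_i$ is determined by $\chi(i,j)$. Hence the fibers of $Y$ are invariant under the corresponding flip, along a unit vector $e'$. The folded clouds are $\equiv_\ell$ by (W1).

Each fiber is recovered from its projection by lifting symmetrically to the heights $\pm|\langle x_j,e\rangle|$, which its color determines. So a congruence of the folded clouds extends by $e\mapsto e'$.

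**The removed subspace.** For pinning,
$$D=\{X^\top M\delta_i:M\in\mathcal W(X)\},$$
where $\delta_i$ is the $i$th standard basis vector of $\mathbb R^n$. For one centering step, replace $\delta_i$ by the all-ones vector. Both spaces are $\mathcal A(X)$-invariant, and the first contains $x_i$.

The new colors and inner products determine the old ones, so the new 2-WL coloring refines $\chi$. Thus $\mathcal W(X)$ is contained in the new $\mathcal W$, which gives the last assertion. ∎

### A.3 Base Cases

**Lemma 2.** *Clouds of rank at most 2 are 1-identified. Clouds of rank $m\ge2$ are $(m-1)$-identified.*

*Proof.* Rank 0 is trivial. In rank 1, the colors and the inner products with one nonzero point determine the cloud.

In rank 2, let $x,y$ be points of $X$ that form the smallest positive angle, which is less than $\pi$. The smallest positive angle is the same in any $Y\equiv_1X$. Pebble $x$ and $y$, and move $Y$ so that Duplicator's answers coincide with them. Neither cloud has a point in the open wedge between $x$ and $y$.

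For a fixed color, let $h(v)$ be the multiplicity of $v$ in $X$ minus its multiplicity in $Y$. By (W1), the multisets of (color, norm, inner product with $x$) agree. So $h\circ R_x=-h$, where $R_x$ is the reflection in the line $\mathbb Rx$. Likewise $h\circ R_y=-h$. Thus $h$ vanishes on the closed wedge and on all its images under these reflections. The images cover the plane, so $h=0$.

Higher ranks follow by pinning and induction. ∎

A *standard set* is a regular simplex or cross-polytope that is centered at the origin and spans the space. A cloud is *standard* if some fiber $F$ is a standard set and every vector is a multiple of a vector of $F$.

**Lemma 3.** *Standard clouds are 2-identified.*

*Proof.* By (W3), every fiber equals $\lambda F$ for some $\lambda$, with uniform multiplicity. The colors $\chi$ determine the shape of $F$, each $\lambda$, and each multiplicity. ∎

## B Clouds with Distinct Eigenvalues

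### B.1 Proof of Proposition 2

Use coordinates along the principal axes. By Proposition 1, pinning and centering leave a coordinate subspace, and its axis projectors stay in the algebra.

Center the cloud. While the rank exceeds 3 and some point has at least three nonzero coordinates, pin that point and center again. Each pin removes at least three dimensions, so there are at most $\lceil d/3\rceil-1$ pins. It remains to show that the final cloud $X$ is 2-identified. By Lemma 2, we may assume that every point has at most two nonzero coordinates.

Let $Y\equiv_2X$. Two transpose-preserving representations of a real matrix algebra with equal traces are orthogonally equivalent. So we may move $Y$ until the isomorphism of Lemma 1 is the identity.

Corresponding fibers now have the same absolute values of coordinates, the same number of indices, the same sum (zero), and the same covariance. A function on $\{\pm1\}^2$ is determined by its sums against $1,s_1,s_2,s_1s_2$. Hence corresponding fibers are equal as multisets. ∎

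### B.2 Proof of Proposition 3

Number the edges $1,\dots,d$, and let $e_1,\dots,e_d$ be the standard basis. For each vertex $v$, put into $X$ the four points $\sum_{a\ni v}s_a\,a\,e_a$ with $s_a=\pm1$ and $\prod_{a\ni v}s_a=1$. Define $Y$ in the same way, but with product $-1$ at one vertex $v_0$.

Both sets have centroid zero and covariance $\operatorname{diag}(8a^2)$. An isometry between them would therefore flip the signs of some set of coordinates. Such a flip changes the product at an even number of vertices, so no isometry exists.

In the cops and robber game on $H$, the robber can evade $t$ cops (Seymour and Thomas, 1993). Regard each of $t$ pebbles as a cop on the vertex of its point. Duplicator maintains a sign flip that matches the pebbled points and carries the points of $X$ to those of $Y$ at every vertex except the robber's. Initially she flips a path from $v_0$ to the robber.

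When a pebble is lifted, she defines her bijection one vertex at a time. At $v$, she composes the current flip with the flip of the path that the robber would take if the cop landed on $v$. This path avoids the remaining cops, so the pebbled points stay matched. It ends away from $v$, so she obtains a bijection on the points of $v$. She then adopts the flip belonging to the vertex that Spoiler chooses. Sign flips preserve inner products, so $X\equiv_{t-1}Y$.

Taking $H=K_4$ gives $w(6)\ge3$. For all large even $k$, some cubic graph on $k$ vertices has at least $0.18|U|$ edges leaving every vertex set $U$ with $|U|\le k/2$ (Bollobás, 1988). A graph of treewidth $t$ has a set $S$ of at most $t+1$ vertices whose removal leaves components of size at most $k/2$. Hence $3|S|\ge0.18(k-|S|)$. With $d=3k/2$, this gives $t+1\ge0.0377d$. The bound follows because $w$ is nondecreasing. ∎

## C Proof of Theorem 1

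### C.1 The Reduction Process

Let $\kappa(X)$ be the least $\ell\ge2$ for which $X$ is $\ell$-identified. We apply a sequence of moves, centering at the start and as the last part of each move. We stop when the cloud is standard or has rank at most 3. At a split we keep the part with larger $\kappa$. By Proposition 1 and Lemmas 2 and 3, the original cloud satisfies
$$\kappa\le2+\#\text{pins}.\tag{1}$$

If the current cloud is irreducible, we pin a nonzero point, chosen in Section C.3.

Otherwise, write $\mathcal A$ for its algebra. Among the minimal nonzero projectors in $\mathcal A$, choose $P$ of largest rank, and let $B$ be its image. By minimality, the symmetric elements of $P\mathcal AP$ are multiples of $P$. So a nonzero skew element $J$ of $P\mathcal AP$ is invertible on $B$, because $J^\top J$ is a positive multiple of $P$. We apply the first rule that fits.

1. If $P=I$, pin any nonzero point $y$.
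2. If every vector lies in $B$ or $B^\perp$, split.
3. If $B^\perp$ is a line and every fiber is invariant under its sign flip, fold.
4. Pin a point $y$ with $Py\ne0$ and $(I-P)y\ne0$. If $B^\perp$ is a line, take $y$ from a fiber that is not invariant under its sign flip.

The last choice is possible because a fiber inside $B$ is invariant, and so is a zero-sum fiber inside the line $B^\perp$.

In rule 1, the algebra contains an invertible skew $J$, so $y$ and $Jy$ are independent. In rule 4, $Py$ and $(I-P)y$ are independent. Thus each of these pins removes at least two dimensions.

A *round* runs from one irreducible cloud to the next, or to the end of the process. A round with $p$ pins removes at least $2p-1$ dimensions. Call it *lossy* if it removes exactly $2p-1$ and ends at an irreducible cloud of rank at least 4. Allowing for the final round, we have
$$2\cdot\#\text{pins}\le d+1+\#\text{lossy rounds}.\tag{2}$$
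It remains to choose the first pin of each round so that only $O(\sqrt d)$ rounds are lossy.

### C.2 The End of a Lossy Round

**Lemma 4.** *The last move of a lossy round pins a point $y$ of a cloud $X$, and produces an irreducible cloud $X'$ with space $E'$. There is a projector $P\in\mathcal A=\mathcal A(X)$, with image $B$, such that*
$$P\mathcal AP=\mathbb RP,\qquad Py\ne0,\qquad E'=B\cap(Py)^\perp .$$
*Moreover, one of the following holds.*

*(a) The round has only one move, and $P=I$.*

*(b) $B^\perp=\mathbb Re$ for a unit vector $e$, and the fiber of $y$ is not invariant under $I-2ee^\top$.*

*Proof.* A lossy round contains no split or fold. Its first move removes exactly one dimension, and each later move removes exactly two. A round with one move gives (a).

Otherwise $X$ is reducible, and the removed space is the plane $D=\mathcal Ay$. By Proposition 1, $\mathcal A$ acts on $E'=D^\perp$ by scalars. So each minimal projector either is the identity on $E'$ and has rank at least 4, or vanishes on $E'$ and has rank at most 2. Since $I$ is a sum of minimal projectors, the chosen $P$ is of the first kind.

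Skew elements of $P\mathcal AP$ vanish on $E'\subseteq B$, so they are zero. Hence $P\mathcal AP=\mathbb RP$. Since $X$ is reducible, $P\ne I$ and rule 4 was used. Finally,
$$B^\perp\subseteq D=\operatorname{span}\{Py,(I-P)y\},$$
so $B^\perp$ is a line. This gives (b). ∎

In this situation $\dim B\ge5$. Every nonzero image $PF$ of a fiber of $X$ is homogeneous, sums to zero, and is isotropic in $B$.

### C.3 Following a Fiber

Every operation projects onto a subspace and refines the partition into fibers. Each new nonzero fiber is a translate of a subset of the old fiber that contains it, and its vectors are no longer than before. For residuals, this holds because the removed component is constant on each new fiber. For a fold, the projection of a fiber is a translate of its upper half. For a split it is immediate.

A nonzero fiber of an irreducible cloud spans the space. It therefore has a nonzero *descendant* fiber at every later stage of positive rank.

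Call a set of vectors of common norm $\rho>0$ an *$(L,\mu)$-code* if each vector has at most $L$ vectors, itself included, at squared distance less than $2(1-\mu)\rho^2$. Nonzero descendants of an $(L,\mu)$-code are again $(L,\mu)$-codes. Put $K=\lceil\sqrt d\rceil+3$ and $L=3^K$. We proceed in three phases, unless the process stops earlier.

**Phase 1: obtaining a $(1,\frac12)$-code.** Choose first pins arbitrarily until one lossy round has ended. Use the notation of Lemma 4, and let $F$ be the fiber of $y$.

By homogeneity, the minimum distance $\delta$ in $PF$ is attained between $Py$ and some $Pz$. Since $PF$ spans $B$, we have $Pz\neq-Py$. The projection of $z$ onto $E'$ thus has norm in $(0,\delta]$. Its fiber in $X'$ is a translate of a subset of $PF$, so distinct vectors of that fiber are at distance at least $\delta$. The fiber is a $(1,\frac12)$-code.

**Phase 2: widening the angles.** We follow descendants of this fiber, and start each round by pinning a point $x$ of the current descendant $F$. Call a round *short* if it removes at most $K$ dimensions.

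Suppose that $F$ is an $(L,\mu)$-code with $0<\mu\le\frac12$. We claim that after a short round some descendant is an $(L,\frac{\mu}{1+\mu})$-code.

Scale $F$ to the unit sphere, and let $U$ be the subspace removed during the round. Distinct points of $F$ are at distance at least 1, so a volume comparison gives $|F\cap U|\le3^K=L$. Choose $z\in F\setminus U$ to maximize $a=\langle x,z\rangle$. Then $|a|<1$, because $x\in U$.

At most $L$ points of $F$ have inner product greater than $a$ with $x$. By homogeneity, $F$ is an $(L,\min(a,\mu))$-code. The descendant that contains $z$ is nonzero, and its vectors have squared norm at most $1-a^2$. It is therefore an $(L,\mu')$-code with
$$\mu'=1-\frac{1-\min(a,\mu)}{1-a^2}\le\frac{\mu}{1+\mu}.$$
Indeed, if $a\le\mu$ then $\mu'=a/(1+a)$, and if $a>\mu$ then $1-a^2<1-\mu^2$. This proves the claim.

Each short round thus increases $1/\mu$ by one, and at most $d/K$ rounds are not short. After at most $K+d/K$ rounds we have an $(L,1/K)$-code $F$.

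To bound its size, scale it to the unit sphere of $\mathbb R^d$. Greedily choose at least $|F|/L$ of its vectors with pairwise inner products at most $1/K$. Any $K$ of these have a sum of squared norm less than $2K$. So each unit vector $u$ lies in fewer than $K$ of the caps $\{u:\langle u,v\rangle\ge\sqrt{2/K}\}$ around them. Projecting a cap onto its base shows that its normalized measure is at least $(1-2/K)^{d/2}/(2d)$. Hence
$$|F|\le3^K\cdot2dK\,(1-2/K)^{-d/2}=2^{O(\sqrt d)}.\tag{3}$$

**Phase 3: halving the size.** At the start of each round, let $F$ be a smallest nonzero fiber, and put $N=|F|$. If $F$ is a standard set, pin a point that is not a multiple of a vector of $F$. One exists because the cloud is not standard. Otherwise pin any nonzero point.

The number $N$ never increases from one round to the next. We claim that each lossy round at least halves it.

Use the notation of Lemma 4. Some descendant $F_1$ of $F$ in $X$ has nonzero image $H=PF_1$, and $|H|\le N$. The vectors of $H$ that are not parallel to $Py$ remain nonzero in $E'$. Also, the inner product with $Py$ is constant on the indices of each fiber of $X'$. So if these vectors have two different inner products with $Py$, then $X'$ has a nonzero fiber of size at most $N/2$.

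Suppose instead that they all have the same inner product with $Py$. Since $H$ sums to zero and spans $B$, it must contain a vector parallel to $Py$. By homogeneity, all nonparallel pairs in $H$ then have the same inner product. Thus $H$ is a cross-polytope if it contains an antipodal pair, and a regular simplex otherwise.

In case (a) we have $H=F$, and this contradicts the choice of the pin.

In case (b), let $T$ be the fiber of $y$. Its points satisfy $\langle\cdot,e\rangle=\pm\eta$ for some $\eta>0$. Let $T_+$ and $T_-$ be the projections onto $B$ of its two halves, with signs chosen so that $Py\in T_+$. These sets have three properties.

- They are disjoint. By (W3), either every point of $T$ has its mirror image in $T$ or none does, and $T$ is not invariant.
- They have equal size, and each sums to zero. To see this, put $v=\sum_{i\in T}\langle x_i,e\rangle Px_i$. Then $vv^\top\in P\mathcal AP=\mathbb RP$, so $v=0$. Now combine this with $\sum_{i\in T}x_i=0$.
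- They lie in $\lambda H$ for a single $\lambda\ne0$. This holds for $Py$, and so for all of $PT$ by (W3).

A simplex has no nonempty proper zero-sum subset, so $H$ is a cross-polytope. Then $T_+$ and $T_-$ are unions of antipodal pairs. They span orthogonal subspaces, each of dimension $\frac12\dim B$ because $PT$ spans $B$.

It follows that $T_-\subseteq E'$ is a union of nonzero fibers of $X'$, and that it spans only $\frac12\dim B<\dim B-1=\dim E'$ dimensions. This contradicts the irreducibility of $X'$ and proves the claim.

**Counting.** By (3), the total number of lossy rounds is at most $1+(K+d/K)+O(\sqrt d)=O(\sqrt d)$. Inequalities (1) and (2) now give the theorem. ∎

## D Proof of Theorem 2

Call a cloud *hard* if it has rank $m\ge4$ and is not $(m-2)$-identified.

### D.1 Hard Clouds

**Lemma 5.** *Let $X$ be hard of rank $m$. Then $X$ is irreducible, and pinning any nonzero $x$ removes exactly the line $\mathbb Rx$. If $m\ge5$, then $X/x$ is hard.*

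*Proof.* If a pin removed two dimensions, Lemma 2 and Proposition 1 would show that $X$ is $(m-2)$-identified. So it removes only $\mathbb Rx$, and $X/x$ is hard when $m\ge5$.

It follows that $\mathcal A(X)x=\mathbb Rx$ for every nonzero point $x$. Skew elements of $\mathcal A(X)$ therefore vanish. A nontrivial projector would split $X$ into two clouds of rank at most $m-1$, and these are $(m-2)$-identified by Lemma 2. Hence $\mathcal A(X)=\mathbb RI$. ∎

Together with Lemma 2, this proves the statement for $d=4,5$. It also reduces the statement for $d\ge6$ to showing that no hard cloud has rank 6.

Lemma 5 further implies that hard clouds are *balanced*: the vectors of a fiber that have a given inner product with a nonzero point $x$ sum to a multiple of $x$.

**Lemma 6.** *In a hard cloud of rank 4, every nonzero fiber has at least six vectors. In particular, it contains two distinct vectors with nonnegative inner product.*

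*Proof.* An isotropic zero-sum fiber has at least five vectors. If it has exactly five, it is a regular simplex $S=\{s_1,\dots,s_5\}$.

Suppose that such a fiber exists. For a nonzero point $x$, the $s_i$ that maximize $\langle x,s_i\rangle$ sum to a nonzero multiple of $x$. Thus $x=\lambda s_i$ or $x=\lambda(s_i+s_j)$ with $i\neq j$. The form and the real number $\lambda$ are determined by the multiset of inner products with $S$.

A fiber of the first form is all of $\lambda S$. A fiber of the second form defines a graph on five vertices. By balance at $s_i$, the sum of $s_j$ over the neighbors $j$ of $i$ is a multiple of $s_i$. So $i$ is adjacent to all other vertices or to none, and the graph is complete.

Every nonzero fiber therefore consists of all five or all ten vectors of its form. The colors $\chi$ determine this description, so the cloud is 2-identified, a contradiction.

The last assertion holds because at most five vectors in $\mathbb R^4$ have pairwise negative inner products. ∎

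### D.2 Nearest Neighbors in Rank 6

Suppose that $X$ is hard of rank 6. Scale so that some fiber $F$ consists of unit vectors. Let $\mu\in(-1,1)$ be the largest inner product between distinct vectors of $F$, and call the pairs that attain it *neighbors*.

Fix any $y\in F$. Let $V$ be a fiber of $X/y$ that consists of projections of neighbors of $y$, rescaled to unit length in $y^\perp\cong\mathbb R^5$. An inner product $a$ in $V$ corresponds to the inner product $b=\mu^2+(1-\mu^2)a$ in $F$. So distinct vectors of $V$ satisfy
$$a\le\alpha:=\frac{\mu}{1+\mu}.$$

**Two constraints.** Let $u,v\in V$ be nonparallel, and put $a=\langle u,v\rangle$. Apply Lemma 6 to the fiber of $v$ in $(X/y)/u$. It gives distinct $v_1,v_2\in V$ with $\langle v_1,v_2\rangle-a^2\ge0$. Hence
$$a^2\le\alpha.\tag{4}$$
In particular, $\alpha\ge0$ and $\mu\ge0$.

Next, let $x,z\in F$ be the neighbors of $y$ that correspond to $u,v$. The vectors $x,y,z$ are independent. The fiber of $y$ in $(X/x)/z$ is thus nonzero, and it consists of common neighbors of $x$ and $z$. These all have the same projection onto $\operatorname{span}\{x,z\}$, of squared norm $2\mu^2/(1+b)$.

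Lemma 6 gives $\mu\ge2\mu^2/(1+b)$. For $\mu>0$ this says $1+b\ge2\mu$, which rearranges to
$$a\ge2\alpha-1.\tag{5}$$
For $\mu=0$, inequality (5) is trivial.

**The set $V$ is not standard.** If $V$ were a simplex, pinning one of its six vertices would contradict Lemma 6. If it were a cross-polytope, Lemma 3 would give a nonzero point $p$ of $X/y$ off its axes. Between one and five vectors of $V$ have positive inner product with $p$. They contain a nonzero fiber of $(X/y)/p$, which again contradicts Lemma 6.

**Two identities.** Put $q(t)=(5t^2-1)/4$. For $u\in V$, the cloud $(X/y)/u$ is irreducible. So every nonempty level set $\{v\in V:\langle u,v\rangle=a\}$ with $|a|<1$ projects to an isotropic zero-sum set in $u^\perp\cong\mathbb R^4$.

Let $u'\in V$ have $\langle u,u'\rangle=c$. Over this level set, the mean of $\langle v,u'\rangle$ is $ac$, and the mean of its square is $a^2c^2+(1-a^2)(1-c^2)/4$. Hence the mean of $q(\langle v,u'\rangle)$ is $q(a)q(c)$. The same formulas hold for $a=\pm1$. Therefore, for any function $f$, and for both $g(t)=t$ and $g=q$,
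$$\sum_{v\in V}f(\langle u,v\rangle)\,g(\langle v,u'\rangle)=g(\langle u,u'\rangle)\sum_{v\in V}f(\langle u,v\rangle)\,g(\langle u,v\rangle).\tag{6}$$

By homogeneity, either $V$ has no antipodal pair or $V=-V$.

### D.3 The Case Without Antipodal Pairs

Let $t=\langle u,v\rangle$ for a uniformly random $v\in V$. Then $\mathbb E\,t=0$ and $\mathbb E\,t^2=\frac15$. Evaluating $\sum_vq(\langle u,v\rangle)\langle v,u'\rangle$ by (6), once from $u$ and once from $u'$, gives
$$\mathbb E[t\,q(t)]\cdot\big(\langle u,u'\rangle-q(\langle u,u'\rangle)\big)=0 .$$
If the first factor were nonzero, all inner products would be $1$ or $-\frac15$, and $V$ would be a simplex. Hence $\mathbb E\,t^3=0$.

By (4) and (5), every value $t\ne1$ lies in $[-\beta,\alpha]$, where $\beta=\min(\sqrt\alpha,1-2\alpha)$. So
$$0\le\mathbb E\big[(1-t)(\alpha-t)(t+\beta)\big]=\alpha\beta-\frac{1+\alpha-\beta}{5},$$
that is, $\beta(1+5\alpha)\ge1+\alpha$.

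If $\alpha\le\frac15$, the left side is at most $2/\sqrt5<1$. If $\alpha>\frac15$, it is at most $1+3\alpha-10\alpha^2<1+\alpha$. Both are contradictions.

### D.4 The Antipodal Case

Let $V=-V$ lie on $k$ lines. Applying (5) to $\pm a$ shows that nonparallel vectors satisfy $|a|\le\min(\alpha,1-2\alpha)\le\frac13$.

Consider the $k\times k$ matrix $Q=(q(\langle u,v\rangle))$ indexed by these lines. It has zero row sums and negative off-diagonal entries, so its kernel is spanned by the all-ones vector. By (6), $Q^2$ is a multiple of $Q$. Hence all off-diagonal entries equal $-1/(k-1)$, and the lines are equiangular with
$$a^2=\frac{k-5}{5(k-1)}\le\frac19 .$$
Thus $5\le k\le10$. Take $a\ge0$.

- If $k=5$, then $V$ is a cross-polytope, which we excluded.
- If $k=6$, a level set has five vectors, contrary to Lemma 6.
- If $k=7,8,9$, let $G_0$ be the Gram matrix of one unit vector from each line. The integer matrix $(G_0-I)/a$ has two eigenvalues, of unequal multiplicities $5$ and $k-5$. So the eigenvalue $-1/a$ is rational. But $a^2$ equals $\frac1{15}$, $\frac3{35}$ or $\frac1{10}$.

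Therefore $k=10$, $a=\alpha=\frac13$ and $\mu=\frac12$.

The set $V$ accounts for all neighbors of $y$. A further neighbor would give a unit vector whose inner products with $V=-V$ all lie in $[-\frac13,\frac13]$, whereas their mean square must be $\frac15$. Since $y$ was arbitrary, this description holds at every point of $F$.

Choose neighbors $x,z$ of $y$ whose vectors $u,v\in V$ have inner product $-\frac13$. Then $\langle x,z\rangle=0$. Let $M$ be the set of common neighbors of $x$ and $z$, projected onto $\{x,z\}^\perp$. The projection subtracts $\frac12$ from their inner products. So distinct vectors of $M$ have nonpositive inner product, with equality exactly for neighbors.

We count the vectors of $M$ that are orthogonal to the image of $y$. By isotropy, the sum of $\langle u,r\rangle\langle r,v\rangle$ over unit representatives $r$ of the ten lines is $2\langle u,v\rangle$. The lines of $u$ and $v$ already contribute this amount. So exactly four of the other eight lines contribute $+\frac19$, and exactly four vectors of $V$ have inner product $\frac13$ with both $u$ and $v$. The same count applies at every common neighbor of $x$ and $z$. Thus each vector of $M$ is orthogonal to exactly four others.

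On the other hand, $M$ is a union of fibers of the irreducible cloud $(X/x)/z$. Its Gram matrix is therefore a weighted graph Laplacian with constant diagonal, and also a multiple of a projector of rank 4. On each connected component it is the same multiple of the projector onto the zero-sum vectors. So $M$ is an orthogonal union of regular simplices of equal size.

In $\mathbb R^4$ the possibilities are one simplex with five vertices, two triangles, or four antipodal pairs. In these, each vector is orthogonal to $0$, $3$ or $6$ others, and never to four. Hence no hard cloud has rank 6. ∎
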